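# On the Cost of Choosing a Transferable Reward in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An Inverse Reinforcement Learning (IRL) algorithm picks one reward among those that explain the expert in an estimated model. Ramponi, Metelli and Restelli (2021) ask that the expert's reward be nearly feasible in this model, and that the picked reward be nearly feasible in the true one. They state a sample complexity linear in the number $S$ of states. We study their requirement in tabular discounted MDPs with $A$ actions, a generative model and a deterministic expert, with no assumption relating source and target.

Each condition alone has nearly linear cost, but the two together do not. For small accuracy $\epsilon$ and failure probability $\delta$, and for an explicit linear-programming IRL algorithm tuned to $\epsilon$, every sampling strategy and estimator needs $\Omega(S^2A/\epsilon^2)$ samples. If the expert's value function lies in a known class of size $2^d$, the worst-case dependence on $S$, $A$ and $d$ is $SA\min\{S,d\}$, up to logarithms. The quadratic barrier requires discontinuity. For every continuous IRL algorithm and fixed accuracy and discount factors, an exponential-time active strategy uses $\widetilde{\mathcal O}(SA+S^{3/2}\sqrt{A/\delta})$ samples, whereas uniform sampling may still need $\Omega(S^2A)$.

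## 1. Introduction

In Inverse Reinforcement Learning (IRL, Ng & Russell, 2000), many rewards explain the same expert. Ramponi, Metelli & Restelli (2021), henceforth RMR, separate this ambiguity from the statistical problem. A sampling strategy estimates the *feasible set* of rewards, and an IRL algorithm, viewed as a *choice function*, selects one of its elements.

Their PAC requirement involves only two rewards. The expert's reward must be close to the estimated set (*coverage*), and the selected reward must be close to the true set (*feasibility*). Later work asked for accuracy on all rewards at once and found that this costs order $S^2A$ samples (Metelli et al., 2023; Lazzati et al., 2024). Those lower bounds do not apply to a guarantee about two rewards, which leaves open:

(Q1) *Can coverage and feasibility be obtained at a cost linear in $S$, whichever IRL algorithm is used?*

RMR also argue for active sampling. For the whole feasible set, however, uniform sampling is minimax optimal up to logarithms (Metelli et al., 2023). We therefore ask:

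(Q2) *Is there a broad class of IRL algorithms for which active sampling improves the worst-case rate?*

**Contributions** We first show that the bounds of RMR fail for the reward selected by the IRL algorithm of their experiments. We then answer (Q1) negatively, for all sampling strategies and estimators (Section 3). An upper bound shows that the resulting dependence on $S$ and $A$ is tight (Section 4). Finally, we answer (Q2) positively for all continuous IRL algorithms, with no condition on the modulus of continuity (Section 5). The table gives the rates up to logarithms, for fixed discount factors and fixed small $\epsilon,\delta$.

| Requirement | IRL algorithm | Worst-case samples |
|---|---|---|
| Coverage alone | not involved | $\mathcal O(SA)$ (RMR) |
| Feasibility alone | arbitrary | $\mathcal O(SA)$ |
| Both | arbitrary | $\Theta(S^2A)$ |
| Both, uniform sampling | continuous | $\Theta(S^2A)$ |
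| Both, active sampling | continuous | $\mathcal O(SA+S^{3/2}A^{1/2})$ |

Proofs are in Appendix A, and related work is discussed in Appendix B.

## 2. Preliminaries

**Models and Rewards** There are $S\ge4$ states and $A\ge2$ actions. We index the $m=SA$ state-action pairs by $i$. A *model* $q$ assigns a next-state distribution $q_i$ to each pair. For $v\in\mathbb R^S$, $q_iv$ is the expectation of $v$ under $q_i$, and $qv=(q_iv)_i$. Unsubscripted norms are sup norms, and $\mathcal B=[-1,1]^m$.

The source has an unknown model $p$ and a discount factor $\gamma\in(0,1)$. Put $\kappa=\gamma/(1-\gamma)$. The expert's policy $\pi^E$ is deterministic. We treat it as known, since $S$ queries reveal it.

**Feasible Sets** The set $\mathcal R_q$ consists of the rewards that make $\pi^E$ optimal in $q$. By the Bellman equations, $r\in\mathcal R_q$ if and only if some $V$ satisfies
$$r(s,a)+\gamma q_{(s,a)}V\le V(s)\quad\text{for all }(s,a),\qquad\text{with equality when }a=\pi^E(s).\tag{1}$$
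Thus $\mathcal R_q$ is a closed convex cone. The function $V$ is the expert's value function, and we call $v=(1-\gamma)V$ the *potential* of $r$ in $q$. If $r\in\mathcal B$, then $v\in[-1,1]^S$.

**IRL Algorithms** An IRL algorithm is a measurable map $\mathscr A:q\mapsto\mathscr A(q)\in\mathcal R_q\cap\mathcal B$. We write $F(q)$ for the potential of $\mathscr A(q)$ in $q$. If $\mathscr A$ is continuous, so is $F$.

**Transfer Error** The target $\mathcal M'$ has model $p'$ and discount factor $\gamma'$. Let
$$D(r,r')=\|Q^*_{\mathcal M'\cup r}-Q^*_{\mathcal M'\cup r'}\|,\qquad D(r,\mathcal R)=\inf_{r'\in\mathcal R}D(r,r').$$
The next lemma collects elementary facts, essentially from RMR and Metelli et al. (2023).

**Lemma 2.1** (Error Propagation).

(i) $\frac12\|r-r'\|\le D(r,r')\le\|r-r'\|/(1-\gamma')$.

(ii) *If $r\in\mathcal R_q$ has potential $v$, then $r+\kappa(q-q')v\in\mathcal R_{q'}$.*

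(iii) *The maximizer over $\mathcal R_q\cap\mathcal B$ of a fixed continuous, strictly concave function is continuous in $q$.*

**PAC Requirement** A *strategy* draws next states from the distributions $p_i$, possibly adaptively and with randomization, and returns a model $q$. This need not be the empirical model. The strategy knows $\mathscr A$, $\gamma$, $\mathcal M'$ and a class $\mathcal V\subseteq[-1,1]^S$. It does not know the expert's reward.

**Definition 2.1.** *A strategy is $(\epsilon,\delta)$-correct for $(\mathscr A,\mathcal V)$ if, for every $p$ and every $\bar r\in\mathcal R_p\cap\mathcal B$ with potential in $\mathcal V$, with probability at least $1-\delta$,*
$$D(\bar r,\mathcal R_q)\le\epsilon\quad\text{(coverage)}\qquad\text{and}\qquad D(\mathscr A(q),\mathcal R_p)\le\epsilon\quad\text{(feasibility)}.$$
*When $\mathcal V=[-1,1]^S$, we say that it is correct for $\mathscr A$.*

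Correctness for $\mathscr A$ is RMR's Definition 5.1 for the pair of rewards proposed in their Appendix B.3. The choice $\mathcal V=\{0\}$ asks for feasibility alone. We do not impose RMR's Assumption 4.1, which says that every reward feasible in the source is feasible in the target.

**Asymptotic Notation** In upper bounds we write
$$\chi=\frac{\gamma}{(1-\gamma)(1-\gamma')\epsilon}$$
and assume $\chi\ge1$. The rate stated by RMR is $\widetilde{\mathcal O}(SA\chi^2)$. The symbol $\mathcal O^*$ hides polylogarithmic factors in $S,A,\chi,1/\delta$ and a factor $e^{\mathcal O(\sqrt{\log\chi})}=\chi^{o(1)}$.

## 3. Overfitting the Feasible Set

The potential of $\bar r$ is fixed in advance, so Hoeffding's inequality gives coverage at RMR's rate. The potential of the selected reward depends on the samples. RMR's Lemma B.4 applies Hoeffding's inequality to both, and the second application is not valid.

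### 3.1. The Empirical Model

The experiments of RMR use *MaxGap-IRL*, which maximizes the smallest action gap over state-only rewards. We take these rewards in $[-1,1]$.

**Proposition 3.1** (MaxGap-IRL Overfits). *For $S\ge16$ and $A=2$, there is a source in which the following holds with probability at least $3/5$, under any sampling rule. Whenever each pair has between $1$ and $(S-6)/10$ samples, every MaxGap-IRL solution $\check r$ for the empirical model satisfies $D(\check r,\mathcal R_p)\ge\gamma/176$, for every target.*

At fixed accuracy, RMR's Theorems 5.1 and 6.1 allow a number of samples per pair that is only polylogarithmic in $S$. They therefore do not hold for the selected reward. This remains so when the target equals the source, in which case their Assumption 4.1 is satisfied.

### 3.2. Arbitrary Strategies

One might hope to restore the linear rate with another estimator or allocation. To rule this out, put $\rho_r(s)=r(s,\pi^E(s))$ and, for $i=(s,a)$, define
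$$g_i(r)=r(s,a)-\rho_r(s),\qquad G_i(r)=g_i(r)-\lambda\|\rho_r\|_1,\qquad\lambda=600\epsilon/S.$$
The quantity $g_i(r)$ is the immediate reward that the expert gives up by not playing $a$. The $\ell_1$ penalty follows Ng & Russell (2000). Consider the algorithms
$$\mathscr A_{\max}(q)\in\operatorname*{argmax}_{r\in\mathcal R_q\cap\mathcal B}\ \max_iG_i(r),\qquad
\mathscr A_{i}(q)=\operatorname*{argmax}_{r\in\mathcal R_q\cap\mathcal B}\Big\{G_i(r)-\frac{\epsilon}{m}\|r\|_2^2\Big\}.$$
The first is computed by $m$ linear programs, with any measurable tie-breaking. The second is continuous by Lemma 2.1(iii).

**Theorem 3.1** (Lower Bound). *There is an absolute constant $c>0$ such that the following holds for every target, every $\epsilon\le\min\{1,\kappa\}/600$ and every $\delta\le1/10$.*

(i) *For each integer $1\le d\le S/4$, there is a class $\mathcal V$ of size $2^d$ such that every strategy that is $(\epsilon,\delta)$-correct for $(\mathscr A_{\max},\mathcal V)$ draws at least $c\,SAd\,\kappa^2/\epsilon^2$ samples in expectation on some source. In particular, correctness for $\mathscr A_{\max}$ requires*
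$$\Omega\left(\frac{\gamma^2S^2A}{(1-\gamma)^2\epsilon^2}\right)\text{ samples.}\tag{2}$$

(ii) *For each non-expert pair $i$, every strategy that is $(\epsilon,\delta)$-correct for $\mathscr A_i$ samples $i$ at least $cS\kappa^2/\epsilon^2$ times in expectation on some source. If it samples all pairs equally often, it obeys* (2).

Feasibility of the selected reward bounds $G_i$ on the whole estimated set. Convex duality turns this bound into one linear inequality for each pair. Coverage of a single reward then forces the coefficients of that inequality to reveal most of $p_i$.

The proof uses only that the estimated set is a closed convex cone, and it uses the target only through Lemma 2.1(i). It therefore also covers a target equal to the source, for strategies that do not consult $p'$.

## 4. Learning with an Arbitrary IRL Algorithm

To prevent overfitting, we never show the empirical model to $\mathscr A$. We show it a working model, which is revised only when it predicts some test function badly. The following tool uses techniques from adaptive data analysis.

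**Lemma 4.1** (Tracker). *Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and $Q\ge1$. Put $K=33\alpha^{-2}\log S$ and $L=\log(5Q/\delta)$. There is a procedure that draws*
$$e^{\mathcal O(\sqrt{\log K})}\,\alpha^{-2}L\log(SL/\alpha)$$
*samples from an unknown distribution $p$ on the states and displays a distribution $\mu$. It processes up to $Q$ tests $v\in[-1,1]^S$, which may depend on the earlier displays. It updates $\mu$ at most $K_0=Ke^{\mathcal O(\sqrt{\log K})}$ times, where $K_0$ does not depend on $Q$ or $\delta$. With probability at least $1-\delta$, it does not abort and $|\mu v-pv|\le\alpha$ holds right after each test $v$.*

We run one tracker for each pair, on separate samples, and call $\mu=(\mu_i)_i$ the *working model*. If a tracker aborts, the strategy stops with an arbitrary output.

> **Algorithm 1** FIT
>
> **Input:** a rule $\mathcal L$, possibly randomized, that maps a model to a list of tests.
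>
> 1. Compute $\mathcal L(\mu)$ and submit each of its tests to all trackers. This is one *pass*.
> 2. If some $\mu_i$ was updated during the pass, go to step 1. Otherwise return $\mu$.

When the trackers succeed, the returned model satisfies $\|(\mu-p)v\|\le\alpha$ for every test $v$ of the last pass. Moreover, $T$ successive calls to FIT make at most $T+mK_0$ passes in total. The rule $\mathcal L(\mu)=\mathcal V\cup\{F(\mu)\}$ gives the following result.

**Theorem 4.1** (Sample Complexity for Arbitrary Algorithms). *For every $\mathscr A$ and every nonempty $\mathcal V$, some strategy is $(\epsilon,\delta)$-correct for $(\mathscr A,\mathcal V)$, samples all pairs equally often, and draws*
$$\mathcal O^*\big(SA\,\chi^2\min\{S,\,1+\log|\mathcal V|\}\big)\text{ samples.}$$

This matches Theorem 3.1(i) up to the hidden factors and $(1-\gamma')^{-2}$. With $\mathcal V=\{0\}$, feasibility alone has nearly linear cost, even for $\mathscr A_{\max}$. The extra factor $S$ arises only when one model must provide both guarantees.

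## 5. Active Learning with a Continuous IRL Algorithm

The empirical model provides coverage, and the working model provides feasibility. We combine them by replacing only those empirical distributions that the selected reward overfits. Few replacements are needed, because a potential has only $S$ coordinates. The difficulty is that each replacement changes the selected reward. Continuity resolves this through a fixed point.

Assume for now that $m\delta\ge1$. Let $\alpha=1/(6\chi)$ and $\delta_0=\delta/7$. Let $\mathcal N\subseteq[-1,1]^S$ be a sup-norm $\alpha$-net with $|\mathcal N|\le(2/\alpha)^S$. Set
$$\Lambda=\log\frac{e^2|\mathcal N|}{\delta_0},\qquad h=\max\Big\{1,\frac{\Lambda}{\sqrt{m\delta}}\Big\},\qquad T=\Big\lceil\frac{\Lambda}{h\delta_0}\Big\rceil,$$
$$\xi=\frac{e^{-h}}T,\qquad n=\Big\lceil\frac2{\alpha^2}\log\frac{2m}\xi\Big\rceil,\qquad N=\Big\lceil\frac1\xi\log\frac{T+mK_0}{\delta_0}\Big\rceil.$$
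Let $\widehat p$ be the empirical model built from $n$ samples per pair, independent of the trackers' samples.

**Lemma 5.1** (Few Pairs Can Be Overfitted). *With probability at least $1-\delta_0$, for every $v\in[-1,1]^S$, at most $\Lambda/h$ pairs satisfy $|(\widehat p_i-p_i)v|>3\alpha$.*

**Lemma 5.2** (Patching). *Let $\mathscr A$ be continuous. For every model $\mu$, there are a model $q$ and a set of pairs $W$ such that, with $v=F(q)$:*

(i) *$q_i=\widehat p_i$ for $i\notin W$, and $q_i$ is a mixture of $\widehat p_i$ and $\mu_i$ for $i\in W$;*

(ii) $\|(q-\mu)v\|\le5\alpha$;

(iii) *$|(\widehat p_i-\mu_i)v|>4\alpha$ for every $i\in W$.*

Denote these objects by $q(\mu)$ and $W(\mu)$. A patch may spoil coverage of the unknown expert's reward. We therefore produce $T$ patched models and return one at random. After each patch, fresh samples from the patched pairs identify the potentials that it may have harmed. These potentials receive more weight in later tests.

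> **Algorithm 2** Patched Sampling IRL
>
> Draw $\widehat p$. Start the trackers with accuracy $\alpha$, failure probability $\delta_0/m$ and $Q=(N+1)(T+mK_0)$. Set $c(u)=0$ for all $u\in\mathcal N$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\omega_t(u)\propto e^{h\,c(u)}$ be a distribution on $\mathcal N$.
> 2. Call FIT, where $\mathcal L(\mu)$ consists of $F(q(\mu))$ and $N$ independent draws from $\omega_t$, redrawn in each pass. Let $\mu^t$ be its output, and put $q^t=q(\mu^t)$ and $W_t=W(\mu^t)$.
> 3. Abort if $|W_t|>\Lambda/h$. Otherwise draw $n$ fresh samples from each $i\in W_t$, with empirical distribution $\widetilde p^{\,t}_i$.
> 4. *Flag* each $u\in\mathcal N$ such that $|(\mu^t_i-\widetilde p^{\,t}_i)u|>2\alpha$ for some $i\in W_t$, and increase $c(u)$ by one.
>
> **Return** $q^\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

**Theorem 5.1** (Sample Complexity for Continuous Algorithms). *For every continuous $\mathscr A$, some strategy is $(\epsilon,\delta)$-correct for $\mathscr A$ and draws*
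$$\mathcal O^*\left(\Big(SA+S^{3/2}\sqrt{A/\delta}\Big)\chi^2\right)\text{ samples.}$$
*When $m\delta\ge1$, Algorithm 2 is such a strategy.*

Fix the discount factors and small $\epsilon,\delta$. By Theorem 3.1(i), continuity cannot be dropped. By Theorem 3.1(ii), no uniform allocation attains this rate, whatever the estimator. When $A\ge S/\delta$, the theorem recovers RMR's rate up to the hidden factors. The result is purely statistical, since Algorithm 2 computes fixed points and maintains exponentially many weights.

## 6. Conclusions

A guarantee about only two rewards can require quadratically many samples in $S$ when an IRL algorithm selects one of them. Prior knowledge of the expert's value function lowers this cost, and so does continuity of the algorithm combined with active sampling. We have not optimized the dependence on the target horizon. We also do not know whether Theorem 5.1 is tight:

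(Q3) *Do some continuous IRL algorithms require $S^{3/2}$ samples, or a number of samples polynomial in $1/\delta$?*

## A. Proofs and Derivations

### A.1. Proofs of Section 2

*Proof of Lemma 2.1.* (i) The identity $r=Q^*-\gamma'p'\max_aQ^*(\cdot,a)$ gives the first inequality. The second holds because the Bellman optimality operator is a $\gamma'$-contraction.

(ii) The reward $r'=r+\gamma(q-q')V$ satisfies $r'+\gamma q'V=r+\gamma qV$. Hence (1) holds for $r'$ in $q'$.

(iii) Let $\eta=\kappa\max_i\|q_i-q'_i\|_1$ and $r\in\mathcal R_q\cap\mathcal B$. With $r'$ as in (ii), the reward $r'/(1+\eta)$ lies in $\mathcal R_{q'}\cap\mathcal B$ and is within $2\eta$ of $r$. So $q\mapsto\mathcal R_q\cap\mathcal B$ is continuous in the Hausdorff distance. The maximizer is unique, and Berge's maximum theorem shows that it is continuous. ∎

### A.2. Proofs of Section 3

*Proof of Proposition 3.1.* The states are $s_+,s_-,c_1,c_2,s_1,s_2$ and a set $X$ of size $S-6$. The expert always plays $a_0$. The transitions are:

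| From | Action $a_0$ | Action $a_1$ |
|---|---|---|
| $s_1$ | $c_1$ | $c_2$ |
| $s_2$ | $c_2$ with probability $1/10$, else uniform on $X$ | $c_1$ with probability $1/10$, else uniform on $X$ |
| any other state | $s_+$ | $s_-$ |

Every possible successor $s'$ has value $\rho_r(s')+\gamma V(s_+)$, in both the true and the empirical model. For a state-only reward, the empirical action gap at $s$ is therefore $\gamma(\widehat p_{(s,a_0)}-\widehat p_{(s,a_1)})r$.

Draw all sample sequences in advance. Let $U\subseteq X$ be the set of states seen among the first $\lfloor|X|/10\rfloor$ samples of $(s_2,a_1)$. Given $U$, each sample of $(s_2,a_0)$ misses $X\setminus U$ with probability at most $1/5$. Running averages form a reverse martingale. By the maximal inequality, with probability at least $3/5$, every initial segment of this sequence has at least half of its samples in $X\setminus U$.

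On this event, consider the reward equal to $1$ on $\{s_+\}\cup(X\setminus U)$, to $1/4$ at $c_1$, and to $0$ elsewhere. Its empirical gaps are $\gamma/4$ at $s_1$, at least $\gamma(1/2-1/4)$ at $s_2$, and $\gamma$ elsewhere. Every maximizer $\check r$ thus has gap at least $\gamma/4$ at $s_1$, which means $\check r(c_1)-\check r(c_2)\ge1/4$.

Every $r\in\mathcal R_p$ satisfies
$$r(s_2,a_0)-r(s_2,a_1)\ge\tfrac\gamma{10}\big(\rho_r(c_1)-\rho_r(c_2)\big).$$
With $\eta=\|r-\check r\|$, this gives $2\eta\ge\frac\gamma{10}(\frac14-2\eta)$, so $\eta\ge\gamma/88$. Lemma 2.1(i) concludes. ∎

*Proof of Theorem 3.1.* For part (ii), call the given pair $i_0$ and take $d=\lfloor S/4\rfloor$.

**Step 1: the instances.** Choose a set $X$ of $2d\lfloor S/(4d)\rfloor$ states, so that $S/4\le|X|\le S/2$. In part (ii), let it exclude the state of $i_0$. Split $X$ into equal blocks $X_j^+,X_j^-$ for $j=1,\dots,d$. For $z\in\{\pm1\}^d$, let $f_z$ equal $\pm z_j$ on $X_j^\pm$ and $0$ outside $X$. Put $\mathcal V=\{f_z:z\in\{\pm1\}^d\}$.

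The states of $X$ are absorbing under all actions. From any other state, the expert's action leads to the uniform distribution on $X$. Let $I$ be the set of non-expert pairs at states outside $X$, so that $|I|\ge SA/4$. Each $i\in I$ has a parameter $z_i\in\{\pm1\}^d$ and the transition law
$$p_i(x)=\frac{1-\beta f_{z_i}(x)}{|X|}\quad(x\in X),\qquad\beta=\frac{\lambda|X|}\kappa\le\frac{300\epsilon}\kappa\le\frac12.$$
Since $V=\rho_r/(1-\gamma)$ on $X$, condition (1) reads
$$g_i(r)\le\lambda\langle f_{z_i},\rho_r\rangle\quad(i\in I),\qquad g_i(r)\le0\quad(i\notin I).$$
In particular, $G_i\le0$ on $\mathcal R_p$ for every $i$.

**Step 2: feasibility gives a linear inequality.** Let $q$ be the strategy's output. Let $i\in I$ be arbitrary in part (i), and let $i=i_0$ in part (ii). Choose $\sigma_i\in[-1,1]^S$ to minimize
$$\max_{r\in\mathcal R_q\cap\mathcal B}\{g_i(r)-\lambda\langle\sigma_i,\rho_r\rangle\},$$
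taking the lexicographically first minimizer. It depends only on $q$. By the minimax theorem, the minimum equals $\max_{\mathcal R_q\cap\mathcal B}G_i$.

Suppose that feasibility holds. By Lemma 2.1(i), the selected reward $\check r$ is within $2\epsilon$ of $\mathcal R_p$. Each $G_{i'}$ is $3$-Lipschitz because $\lambda S\le1$, so $G_{i'}(\check r)\le6\epsilon$ for all $i'$. The quadratic penalty in $\mathscr A_{i_0}$ lies in $[0,\epsilon]$ on $\mathcal B$. For either algorithm, the optimality of $\check r$ therefore gives $\max_{\mathcal R_q\cap\mathcal B}G_i\le7\epsilon$. As $\mathcal R_q$ is a cone,
$$\ell_i(r):=g_i(r)-\lambda\langle\sigma_i,\rho_r\rangle\le7\epsilon\|r\|\qquad\text{for all }r\in\mathcal R_q.\tag{P.1}$$

**Step 3: coverage reveals $z_i$.** Let $V=f_{z_i}/(1-\gamma)$ and $\bar r_i(s,a)=V(s)-\gamma p_{(s,a)}V$. This reward lies in $\mathcal R_p$ and has potential $f_{z_i}$. It equals $f_{z_i}$ at the states of $X$, vanishes at the other expert pairs, and equals $\lambda\langle f_{z_{i'}},f_{z_i}\rangle$ at $i'\in I$. Hence $\bar r_i\in\mathcal B$, $\rho_{\bar r_i}=f_{z_i}$ and $g_i(\bar r_i)=\lambda|X|$.

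With probability at least $9/10$, feasibility holds and $\bar r_i$ is within $2\epsilon$ of $\mathcal R_q$. The functional $\ell_i$ is $3$-Lipschitz, so (P.1) then gives
$$\lambda\sum_{x\in X}\big(1-\sigma_i(x)f_{z_i}(x)\big)=\ell_i(\bar r_i)\le7\epsilon(1+2\epsilon)+6\epsilon\le15\epsilon.$$
The sum is thus at most $S/40\le|X|/10$, and its terms are nonnegative.

Let $\widehat z_{ij}$ be the sign of $\sum_{X_j^+}\sigma_i-\sum_{X_j^-}\sigma_i$, with ties resolved to $+1$. Each $j$ with $\widehat z_{ij}\ne z_{ij}$ contributes at least $|X|/d$ to the sum. So at most $d/10$ coordinates are wrong on this event. For every source in the family, the expected fraction of wrong coordinates of $\widehat z_i$ is at most $1/5$.

**Step 4: counting information.** In part (i), draw all bits $z_{ij}$ independently and uniformly. Independence, Fano's inequality and concavity of the binary entropy $\mathsf h$ show that their mutual information with the transcript is at least
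$$|I|d\,(\log2-\mathsf h(1/5))\ge0.19\,|I|d.$$
This information is at most the average Kullback–Leibler divergence of the transcript law from its law under $\beta=0$. The divergence of $p_i$ from the uniform distribution on $X$ is at most the chi-square divergence, which equals $\beta^2$. By the chain rule, the information is at most $\beta^2$ times the expected number of samples. That number is therefore at least $0.19|I|d/\beta^2$, which proves (i).

In part (ii), randomize only $z_{i_0}$, and compare with the model in which only $p_{i_0}$ is made uniform. The same argument shows that $i_0$ is sampled at least $0.19d/\beta^2$ times in expectation. ∎

### A.3. Proofs of Section 4

*Proof of Lemma 4.1.* **The procedure.** Let $J=\lceil\sqrt{\log K}\rceil$ and $R=\lceil K^{1/J}\rceil$. For $0\le j\le J$, put $K_j=R^{J-j}$ and $\alpha_j=4^{-j}\alpha$. Then $K\le K_0\le2^JK$. Let $k$ be the least positive integer with
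$$k\ge C\,R\,\alpha_J^{-2}\,\big(1+\log((k+1)S)\big)\log(5QJ/\delta),$$
where $C$ is a large absolute constant. Draw $J$ independent batches of $k$ samples, with empirical distributions $\widehat p_1,\dots,\widehat p_J$. The total $Jk$ satisfies the stated bound.

Let $\nu_0$ be uniform, and let $\nu_j=(k\widehat p_j+\nu_0)/(k+1)$ for $1\le j<J$. Level $j<J$ holds the distribution $\mu^{(j)}\propto\nu_je^{\theta_j}$, with $\theta_j=0$ initially. Level $J$ holds $\mu^{(J)}=\widehat p_J$. Only $\mu=\mu^{(0)}$ is displayed.

On a test $v$, process the levels $j=J-1,\dots,0$ in turn. While $|\mu^{(j+1)}v-\mu^{(j)}v|>\alpha_j/2$, update
$$\theta_j\leftarrow\theta_j+\varsigma\,\alpha_{j+1}v,\qquad\varsigma=\operatorname{sign}\big(\mu^{(j+1)}v-\mu^{(j)}v\big).$$
Abort as soon as some level $j<J$ has made $K_j$ updates in total.

**Progress.** Put $\Psi_j(\theta)=p\theta-\log(\nu_je^\theta)$, so that $\Psi_j(0)=0$. Suppose that $|\mu^{(j+1)}v-pv|\le\alpha_{j+1}$. Then each update at level $j$ has $\varsigma(pv-\mu^{(j)}v)\ge\alpha_{j+1}$. By Hoeffding's lemma, it raises $\Psi_j(\theta_j)$ by at least
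$$\alpha_{j+1}\varsigma\big(pv-\mu^{(j)}v\big)-\alpha_{j+1}^2/2\ge\alpha_{j+1}^2/2.\tag{P.2}$$
When the loop ends, $|\mu^{(j)}v-pv|\le\alpha_j/2+\alpha_{j+1}\le\alpha_j$. Accuracy therefore passes from level $J$ down to level $0$.

**Counting runs.** Fix $1\le j\le J$, and condition on the other batches and on the tester's randomness. Batch $j$ enters only the decisions to update levels $j-1$ and $j$. Record each such update by its test number, level and sign. This record determines all tests and all the vectors $\theta_0,\dots,\theta_{J-1}$ until the procedure ends. It has at most $2K_{j-1}$ entries. The run thus belongs to a family of at most $M_j=(5Q)^{2RK_j}$ runs, and this family is independent of batch $j$.

For $j=J$, Hoeffding's inequality shows that $\widehat p_J$ is $\alpha_J$-accurate on every test of every run in the family, except with probability
$$2QM_Je^{-k\alpha_J^2/2}\le\delta/J.$$

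For $1\le j<J$, each run specifies at most one value of $\theta_j$ after its $K_j$-th update. By Lemma A.1 below, all these values satisfy $\Psi_j(\theta_j)<K_j\alpha_{j+1}^2/2$, except with probability
$$M_j\exp\Big(1-\frac{kK_j\alpha_J^2}{2(1+\log((k+1)S))}\Big)\le\frac\delta J.$$

For $j=0$, we always have $\Psi_0\le\log S<K_0\alpha_1^2/2$.

With probability at least $1-\delta$, all these statements hold. Level $J$ is then accurate throughout the run, so (P.2) applies to every update. It follows that no level $j$ reaches $K_j$ updates. The procedure does not abort, and level $0$ is $\alpha$-accurate after each test. ∎

When several trackers run together, the lemma applies to each one, with the others regarded as part of its tester.

*Proof of Theorem 4.1.* Put $\alpha=1/\chi$. By Lemma 2.1, if $r\in\mathcal R_q$ has potential $v$, then
$$D(r,\mathcal R_{q'})\le\epsilon\chi\,\|(q-q')v\|.\tag{P.3}$$
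It suffices to return $q$ with $\|(q-p)v\|\le\alpha$ for all $v\in\mathcal V\cup\{F(q)\}$.

If $1+\log|\mathcal V|\ge S$, return the empirical model built from $\mathcal O(\alpha^{-2}(S+\log(m/\delta)))$ samples per pair. Hoeffding's inequality and a union bound over pairs and sign vectors give $\max_i\|q_i-p_i\|_1\le\alpha$ with probability at least $1-\delta$.

Otherwise, start the trackers with accuracy $\alpha$, failure probability $\delta/m$ and $Q=(|\mathcal V|+1)(1+mK_0)$. Return the output of FIT for $\mathcal L(\mu)=\mathcal V\cup\{F(\mu)\}$. The last pass leaves $\mu$ unchanged, so $\mu$ is $\alpha$-accurate on its own list. Lemma 4.1 gives the sample count. ∎

### A.4. Proofs of Section 5

By Hoeffding's inequality and the choice of $n$, for a fixed pair $i$ and a fixed $u\in[-1,1]^S$,
$$\Pr\big(|(\widehat p_i-p_i)u|>\alpha\big)\le\xi/m.\tag{P.4}$$
The same bound holds for $\widetilde p^{\,t}_i$, conditionally on everything that precedes its samples.

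*Proof of Lemma 5.1.* Let $w=\lfloor\Lambda/h\rfloor+1$. The pairs are sampled independently. By (P.4), a fixed $u\in\mathcal N$ has error above $\alpha$ on at least $w$ pairs with probability at most
$$\binom mw(\xi/m)^w\le e^{-hw}\le e^{-\Lambda}.$$
A union bound over $\mathcal N$ gives failure probability at most $\delta_0$. Replacing $v$ by its nearest net point changes each error by at most $2\alpha$. ∎

*Proof of Lemma 5.2.* For $v\in[-1,1]^S$, define
$$b_i(v)=\min\Big\{1,\max\Big\{0,\frac{|(\widehat p_i-\mu_i)v|}\alpha-4\Big\}\Big\},\qquad q^v_i=(1-b_i(v))\,\widehat p_i+b_i(v)\,\mu_i.$$
The map $v\mapsto F(q^v)$ sends the cube continuously to itself. By Brouwer's theorem it has a fixed point, and we take the lexicographically first one, $v$. Set $q=q^v$ and $W=\{i:b_i(v)>0\}$.

Claims (i) and (iii) hold by construction. For (ii), we have $(q_i-\mu_i)v=(1-b_i(v))(\widehat p_i-\mu_i)v$, and this vanishes whenever $|(\widehat p_i-\mu_i)v|\ge5\alpha$. ∎

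*Proof of Theorem 5.1.* If $m\delta<1$, then $S^{3/2}\sqrt{A/\delta}\ge S^2A$ and Theorem 4.1 suffices. So let $m\delta\ge1$. Then $h\le\Lambda$ and $\xi\le1/T\le\delta_0$.

**Step 1: feasibility in every round.** Except with probability $2\delta_0$, all trackers succeed and the conclusion of Lemma 5.1 holds. Work on this event. In round $t$, the potential $v=F(q^t)$ was tested in the last pass, so $\|(\mu^t-p)v\|\le\alpha$. Lemma 5.2(ii) gives $\|(q^t-p)v\|\le6\alpha$, and (P.3) gives $D(\mathscr A(q^t),\mathcal R_p)\le\epsilon$.

By Lemma 5.2(iii), each $i\in W_t$ has $|(\widehat p_i-p_i)v|>3\alpha$. Hence $|W_t|\le\Lambda/h$, and the algorithm does not abort.

**Step 2: the working model is accurate on most of the weight.** Call $u\in\mathcal N$ *bad* for $\mu$ if $\|(\mu-p)u\|>\alpha$. Suppose that the bad set has $\omega_t$-mass above $\xi$ at the start of a pass. The $N$ fresh draws all miss it with probability at most $e^{-N\xi}$. There are at most $T+mK_0$ passes, so such a miss occurs with probability at most $\delta_0$ in total.

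When the trackers succeed, a pass that contains a bad test cannot be the last of its call. Outside the failure events listed so far, we conclude that
$$\omega_t\{u:u\text{ is bad for }\mu^t\}\le\xi\quad\text{for every }t.\tag{P.5}$$

**Step 3: no potential is flagged often.** Let $\Phi_t=\sum_ue^{h\,c(u)}$ at the end of round $t$, with $\Phi_0=|\mathcal N|$. Let $\mathcal E_t$ be the event that, in rounds $1,\dots,t$, there is no abort and the inequality in (P.5) holds. This event is determined before the fresh samples of round $t$ are drawn.

A point $u$ that is not bad for $\mu^t$ is flagged only if $|(\widetilde p^{\,t}_i-p_i)u|>\alpha$ for some $i\in W_t$. By (P.4), this has conditional probability at most $\xi$. On $\mathcal E_t$, the expected $\omega_t$-mass of the flagged points is thus at most $2\xi$. Since
$$\Phi_t\le\Phi_{t-1}\big(1+e^h\omega_t\{\text{flagged}\}\big),$$
we obtain
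$$\mathbb E[\Phi_T\mathbf 1_{\mathcal E_T}]\le|\mathcal N|(1+2e^h\xi)^T=|\mathcal N|(1+2/T)^T\le e^2|\mathcal N|.$$
By Markov's inequality, $\Phi_T\mathbf 1_{\mathcal E_T}\le e^\Lambda$ except with probability $\delta_0$. Outside the failure events listed so far, every $u$ is therefore flagged in at most $\Lambda/h\le\delta_0T$ rounds.

**Step 4: coverage.** Fix $\bar r\in\mathcal R_p\cap\mathcal B$. Let $\bar v$ be its potential and $\bar u$ a nearest net point. We exclude three further events, each at a cost of at most $\delta_0$:

- $\|(\widehat p-p)\bar u\|>\alpha$, which is controlled by (P.4);
- $|(\widetilde p^{\,\tau}_i-p_i)\bar u|>\alpha$ for some $i\in W_\tau$, which is also controlled by (P.4);
- $\bar u$ is flagged in round $\tau$, which is controlled by Step 3.

Then $|(\mu_i^\tau-p_i)\bar u|\le3\alpha$ for all $i\in W_\tau$. Lemma 5.2(i) gives $\|(q^\tau-p)\bar u\|\le3\alpha$, hence $\|(q^\tau-p)\bar v\|\le5\alpha$. Coverage follows from (P.3). The total failure probability is at most $7\delta_0=\delta$.

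**Step 5: the number of samples.** We have $\log Q=\mathcal O^*(h)$ and $n=\mathcal O^*(h\chi^2)$. The trackers and $\widehat p$ therefore use $\mathcal O^*(mh\chi^2)$ samples. Since $T\le2\Lambda/(h\delta_0)$, the fresh samples number at most
$$T\cdot\frac\Lambda h\cdot n=\mathcal O^*\Big(\frac{\Lambda^2\chi^2}{h\delta}\Big).$$
The choice of $h$ gives $mh+\Lambda^2/(h\delta)\le m+2\Lambda\sqrt{m/\delta}$. As $\Lambda=\mathcal O^*(S)$, the bound follows. ∎

### A.5. Technical Lemmas

**Lemma A.1.** *Let $\widehat p$ be the empirical distribution of $k$ independent samples from a distribution $p$ on $S$ points. Let $\nu=(k\widehat p+\nu_0)/(k+1)$, with $\nu_0$ uniform, and let $B=\log((k+1)S)$. For every fixed $\theta\in\mathbb R^S$ and $t>0$,*
$$\Pr\big(p\theta-\log(\nu e^\theta)\ge t\big)\le\exp\big(1-kt/(1+B)\big).$$

*Proof.* The event is unchanged when a constant is added to $\theta$, so assume $p\theta=t$. The event becomes $\nu e^\theta\le1$. Every point has $\nu$-mass at least $e^{-B}$, so the event is empty unless $\theta\le B$, which we now assume. On the event, the samples $x_1,\dots,x_k$ satisfy $\sum_l(e^{\theta(x_l)}-1)\le1$.

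Put $s=1/(1+B)$. For $y\le0$ we have $(1-sy)e^y\le(1-y)e^y\le1$. For $0\le y\le B$ we have $(1-sy)e^y\ge(1-sy)(1+y)\ge1$. Hence $s(e^y-1)+\log(1-sy)$ is minimized over $y\le B$ at $y=0$. This means that
$$e^{-s(e^y-1)}\le1-sy\qquad(y\le B).$$
Markov's inequality now bounds the probability by $e^s(1-st)^k\le e^{1-kst}$. ∎

## B. Related Works

The setting, the choice-function viewpoint and the two-reward requirement are due to RMR; see also Metelli et al. (2021). The closest lower bound is that of Metelli et al. (2023). It is quadratic in $S$ and concerns the Hausdorff distance between feasible sets in finite-horizon problems. Lazzati et al. (2024) obtain a quadratic bound for classifying all rewards. Theorem 3.1 derives this dependence from accuracy on one fixed reward and one selected reward. Zhao et al. (2024) give bounds in terms of the covering number of a class of value functions, for rewards generated by that class. In Theorem 4.1 the class restricts only the expert's reward, and the selected reward is unrestricted.

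Several ingredients come from other areas. The perturbed distributions in Theorem 3.1 follow Paninski (2008). Refitting a model until it passes the tests that it generates is the method of multicalibration (Hébert-Johnson et al., 2018).

Lemma 4.1 combines multiplicative weights (Hardt & Rothblum, 2010) with transcript counting (Dwork et al., 2015). Correcting a reweighted sample is also the idea behind the $\widetilde{\mathcal O}(\sqrt Q/\alpha+1/\alpha^2)$ bound of Gribelyuk et al. (2026). We prove the lemma because we need both a nearly logarithmic dependence on $Q$ and an exponent of $1/\alpha$ close to two. The finite-domain bound of Bassily et al. (2016) has exponent three.

The use of a fixed point against continuous tests goes back to deterministic calibration (Kakade & Foster, 2008; Foster & Hart, 2021). The weights in Algorithm 2 follow Littlestone & Warmuth (1994).
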